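\documentclass[final]{siamart190516}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs,enumitem}
\newsiamremark{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\Qad}{\mathbb{Q}_{ad}}
\newcommand{\Hs}{\tilde H^s(\Omega)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Fractional, semilinear, and sparse optimal control: almost optimal complexity without assumptions on the active set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of operations needed to solve a sparse, box constrained optimal control problem on a Lipschitz polytope in $\R^d$. The state equation is semilinear and involves the integral fractional Laplacian or the Laplacian. The nonlinearity is smooth and monotone, and the target is of class $C^m$. For every $\delta>0$, we construct an algorithm that approximates a local solution within $\varepsilon$ using $O(\varepsilon^{-d/m-\delta})$ operations of exact real arithmetic. We require the usual second order sufficient condition and an initial guess of sufficient, but fixed, accuracy; neither is needed for linear equations with convex cost. Nothing is assumed about the active set. Already for linear--quadratic problems, every deterministic algorithm needs at least $c\,\varepsilon^{-d/m}$ values of the target in the worst case over a sufficiently large ball of $C^m$. The algorithm uses piecewise polynomials on semialgebraic cells that it constructs itself. Its constants are very large, and we make no claim of practical efficiency.
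\end{abstract}

\section{Introduction}\label{sec:intro}
Let $d\ge2$, let $\Omega\subset\R^d$ be a bounded open Lipschitz polytope, and let $s\in(0,1]$. Fix $\lambda>0$, $\mu\ge0$, and $\alpha<0<\beta$. We consider the minimization of
\begin{equation}\label{eq:cost}
J(u,q):=\int_\Omega L(x,u)\dd x+\frac\lambda2\|q\|_{L^2(\Omega)}^2+\mu\|q\|_{L^1(\Omega)}
\end{equation}
subject to the \emph{state equation}
\begin{equation}\label{eq:state}
(-\Delta)^su+a(\cdot,u)=q\ \text{ in }\Omega,\qquad u=0\ \text{ in }\R^d\setminus\Omega,
\end{equation}
and the \emph{control constraints}
\begin{equation}\label{eq:box}
q\in\Qad:=\{v\in L^2(\Omega):\ \alpha\le v\le\beta\text{ a.e.}\}.
\end{equation}
For $s<1$, $(-\Delta)^s$ is the integral fractional Laplacian. We take $L(x,u)=L_0(x,u)-g(x)u$, where $L_0$ and $a$ are smooth and the \emph{target} $g$ is known through its point values. The choice $L_0=u^2/2$ gives the tracking functional, up to a constant.

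Bersetche, Fuica, Ot\'arola, and Quero \cite{BFOQ} analyzed this problem for $s<1$. Assuming a second order sufficient condition and uniformly bounded discrete states, they proved that two finite element schemes with $O(h^{-d})$ unknowns approximate the control with order $h^{\min\{2s,1\}}$, up to logarithms. For small $s$ their experiments show a better order, which they attribute to the structure of sparse controls. This raises the question of which order the problem itself permits. Three features appear to limit it, however smooth the data are.
\begin{enumerate}
\item \emph{Non-differentiability:} The control has kinks where it leaves the values $0$, $\alpha$, and $\beta$, and the state and the adjoint state inherit singularities there. This \emph{switching set} is unknown. It need not be a hypersurface or have measure zero; see Remark~\ref{rem:wild}.
\item \emph{Fractional diffusion:} Solutions are singular along all of $\partial\Omega$, and all parts of the domain interact with each other.
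\item \emph{Non-convexity:} The second order condition gives positivity only on a cone. The optimality system need not have an invertible linearization.
\end{enumerate}

We prove that none of them limits the order. Let $g\in C^m$ and $\delta>0$. Given a local solution $\bar q$ that satisfies the second order condition of \cite{BFOQ}, and a sufficiently accurate initial guess that is independent of $h$, we compute $q_h\in\Qad$ with
\begin{equation}\label{eq:headline}
\|\bar q-q_h\|_{L^2(\Omega)}\lesssim h^m\qquad\text{in }O(h^{-d-\delta})\text{ operations};
\end{equation}
see Theorem~\ref{thm:main}. The count is in exact real arithmetic and includes quadrature, setup, and the solution of all discrete problems. Point values are obtained with the same order (Corollary~\ref{cor:point}). For linear equations with convex cost, the result is unconditional and uniform on balls of $C^m$. The exponent is optimal up to $\delta$ already in the linear--quadratic case (Theorem~\ref{thm:lower}). In particular, if $g\in C^\infty$, accuracy $\varepsilon$ costs $O(\varepsilon^{-\delta})$ operations for every $\delta>0$.

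For $s=1$, sparse controls go back to \cite{Stadler}. Finite element bounds were obtained in \cite{WW,CHW}, with order up to two for the variational discretization of \cite{Hinze}. Methods of higher, but fixed, order are developed in \cite{SW,RW}; the first of these works integrates over regions bounded by conics. Exponential convergence is known for boundary control on polygons with finitely many switching points \cite{WWu}. The exponent $d/m$ is classical for linear elliptic problems with full regularity \cite{Wer}. We know of no bound like \eqref{eq:headline} for arbitrary $m$ and constrained distributed controls, even when $s=1$, $\mu=0$, and $a=0$.

For $s<1$, the error analyses for control problems that we know concern low order elements; see \cite{DGO,BFOQ} and, for adaptive meshes, \cite{WWZ}. For the linear equation alone, with analytic data on a polygon, $hp$ elements converge exponentially \cite{FMMS}. That theory does not apply to a right-hand side with kinks on an unknown set.

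Our approach does not describe the exact switching set. On each cube of a grid of size $h$, we represent functions by $h^{-\delta}$ polynomial pieces on semialgebraic cells. We show that this class is preserved, within any power of $h$, by the pointwise nonlinearities and by the solution operator. Each application multiplies $\delta$ by a constant, so only a bounded number of nested applications is affordable. A two-grid iteration that gains a factor $h^s$ per stage needs only $\lceil m/s\rceil$ of them.

Several ingredients have precedents. High order approximation of semialgebraic objects with few pieces is the theme of \cite{Yomdin,BNov}, and our induction on the degree uses the classical splitting of polynomials, as in \cite{PR}. The treatment of Green's function combines shape holomorphy (see, e.g., \cite{CSZ}) with the block structure of fast multipole methods \cite{GR}; low rank approximability of inverses is studied in \cite{BH,KM}. Two-grid methods for equations of the second kind and for control problems appear in \cite{Atk,Hack,KS}. Deriving linear convergence from an error bound follows \cite{LT}.

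Section~\ref{sec:prel} contains the assumptions and the model of computation. Section~\ref{sec:alg} develops the calculus of semialgebraic expressions, and section~\ref{sec:pde} applies it to the solution operator. Section~\ref{sec:ocp} treats optimality conditions and a fixed point iteration. In section~\ref{sec:scheme} we present the scheme, its error and cost bounds, and the lower bound.

\section{Notation and preliminary remarks}\label{sec:prel}

\subsection{Notation}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product. Functions on $\Omega$ are extended by zero, and $\Pi_{[\mathfrak a,\mathfrak b]}$ is the projection of $\R$ onto $[\mathfrak a,\mathfrak b]$. Fix a cube $D=I^d\supset\bar\Omega$. Let $\T_h$ be its partition into dyadic subcubes of side $h\le1/2$. Constants hidden in $\lesssim$, $\simeq$, and $O(\cdot)$ never depend on $h$. A quantity is \emph{polynomially bounded} if its modulus is at most $h^{-r}$, with $r$ independent of $h$.

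\subsection{Function spaces}
Let $\Hs$ consist of the functions in $H^s(\R^d)$ supported in $\bar\Omega$. For $s<1$, set
\[
\mathcal A(v,w):=\frac{C(d,s)}2\iint_{\R^{2d}}\frac{(v(x)-v(y))(w(x)-w(y))}{|x-y|^{d+2s}}\dd x\dd y,
\]
where $C(d,s)$ is the usual normalization. For $s=1$, set $\mathcal A(v,w):=(\nabla v,\nabla w)$. Write $\|v\|_s^2:=\mathcal A(v,v)$. The \emph{solution operator} $G:L^2(\R^d)\to\Hs$ is defined by $\mathcal A(Gf,w)=(f,w)$ for all $w\in\Hs$.

We use three known facts. By comparison with the fundamental solution, the kernel of $G$ satisfies
\begin{equation}\label{eq:green}
0\le G(x,y)\lesssim|x-y|^{s-d}.
\end{equation}
The exponent is not sharp, but it covers the logarithmic case. Moreover, for some $\vartheta\in(0,1/2)$,
\begin{equation}\label{eq:reg}
\|Gf\|_{H^{s+\vartheta}(\R^d)}\lesssim\|f\|,\qquad \|Gf\|_{C^{\vartheta}(\R^d)}\lesssim\|f\|_{L^\infty(\Omega)}.
\end{equation}
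See \cite[Theorem 1.1]{BN} and \cite[Chapter 2]{FR} for $s<1$, and \cite{Sav} and \cite[Chapter 8]{GT} for $s=1$.

Let $\mathcal P_hv$ be equal, on $Q\cap\Omega$, to the mean of $v$ over $Q\in\T_h$, and to zero outside $\Omega$. The Poincar\'e inequality on cubes gives
\begin{equation}\label{eq:poincare}
\|Gf-\mathcal P_hGf\|\lesssim h^s\|f\|.
\end{equation}

\subsection{Assumptions}
The following assumptions hold throughout.
\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} $a,L_0\in C^\infty(\R^d\times\R)$ and $\partial_ua\ge0$.
\item\label{A2} $g$ is the restriction to $\bar\Omega$ of a function with $\|g\|_{C^m(\R^d)}\le B$, where $m\ge1$ is an integer.
\end{enumerate}
We call $\Omega,s,\lambda,\mu,\alpha,\beta,a,L_0,m,B$ the \emph{fixed data}. The \emph{convex case} is the one in which $a$ is affine and $L_0$ is convex in $u$.

\subsection{Model of computation}
We use the real number model \cite{BCSS,Wer}. An \emph{operation} is an exact arithmetic operation, a comparison, a memory access, or the evaluation at one point of $a$, $\partial_ua$, $\partial_uL_0$, or $g$. A program may contain finitely many real constants. These may depend on the fixed data and on $\delta$, but not on $h$ or $g$. In particular, Green's function is not given.

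\section{Semialgebraic expressions}\label{sec:alg}
In this section, $I$ may be any fixed compact interval.

\begin{definition}[cells, atoms, and expressions]
A \emph{cell of format $r$} in $I^k$ is a set
\[
S=\{z\in I^k:\ (\operatorname{sgn}R_1(z),\dots,\operatorname{sgn}R_r(z))\in\Sigma\},\qquad\Sigma\subset\{-1,0,1\}^r,
\]
where the $R_i$ are real polynomials of degree at most $r$. An \emph{atom} of format $r$ is a function $P\one_S$, where $S$ is such a cell and $P$ is a polynomial of degree at most $r$ with coefficients of modulus at most $h^{-r}$. An \emph{expression} of format $r$ and \emph{length} $n$, where $1\le n\le h^{-r}$, is a list of $n$ such atoms. It represents their sum.
\end{definition}

In what follows we prescribe the number of variables, the format $r$ of the input, an accuracy exponent $M$, and a number $\delta>0$. Hidden constants may depend on these parameters, but not otherwise on the input. \emph{Bounded format} means a format with the same dependence. Since $h\le1/2$, constant factors in errors can be absorbed by increasing $M$.

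Intersections, complements, and polynomial preimages of cells are cells. Sums and products of two expressions have bounded format; their lengths add and multiply, respectively.

\begin{lemma}[common partition]\label{lem:cad}
There is $c$, depending only on $k$, with the following property. Given $n$ cells of format $r$ in $I^k$, one can compute in $O(n^c)$ operations a partition of $I^k$ into $O(n^c)$ cells of bounded format, and write each given cell as a union of cells of the partition.
\end{lemma}
\begin{proof}
This is cylindrical algebraic decomposition \cite[Chapters 5 and 11]{BPR}. For $nr$ polynomials of degree at most $r$, the number of cells and the number of arithmetic operations and sign tests are at most $(2nr^2)^{2^{O(k)}}$. The degrees that occur are bounded in terms of $r$ and $k$. Each cell is described by comparing each coordinate with at most two specified real roots of polynomials whose coefficients depend on the preceding coordinates. This is a first order formula of bounded size, so quantifier elimination gives a description of bounded format.
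\end{proof}

It is essential that $c$ does not depend on $r$: we may raise the degree without changing this exponent.

\begin{lemma}[approximation of roots]\label{lem:roots}
Let $N\ge1$, let $E$ be a cube in $\mathbb C^N=\R^{2N}$, and let $M,\delta>0$. In $O(h^{-\delta})$ operations one can compute a partition of $E$ into $O(h^{-\delta})$ cells and a map $\zeta:E\to\mathbb C^N$ with the following properties. On each cell, the real and imaginary parts of $\zeta$ are atoms of bounded format. For every $b\in E$, the entries of $\zeta(b)$ are within $h^M$ of the suitably ordered roots of $y^N+b_1y^{N-1}+\dots+b_N$.
\end{lemma}
\begin{proof}
We use induction on $N$; the case $N=1$ is trivial. The substitution $y\mapsto y-b_1/N$ changes the coefficients polynomially, so we may assume $b_1=0$.

Set $\varrho(b):=\max_j|b_j|^{1/j}$. All roots have modulus at most $2\varrho(b)$, so we take $\zeta=0$ where $\varrho\le h^M/2$. The remaining set is covered by $O(|\log h|)$ cells $\{2^{-l-1}<\varrho\le2^{-l}\}$. The scaling $b_j\mapsto2^{lj}b_j$ has polynomially bounded coefficients, multiplies the roots by $2^l$, and maps such a cell into the compact set
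\[
E_0:=\{b:\ b_1=0,\ 1/2\le\varrho(b)\le1\}.
\]
It therefore suffices to treat $E_0$ with $O(h^{-3\delta/4})$ cells and arbitrary $M$.

For $b\in E_0$, the roots have sum zero and do not all vanish, so they are not all equal. The polynomial is thus a product of two coprime monic polynomials of lower degree. Their resultant is nonzero, and the inverse function theorem extends the factorization holomorphically to a neighborhood of $b$. Cover $E_0$ by finitely many closed boxes inside such neighborhoods. Choose them so small that the simplified Newton iteration, started from a stored factorization, is a contraction. The factors can then be evaluated within any fixed power of $h$ in $O(|\log h|)$ operations.

Divide each box into $O(h^{-\delta/4})$ congruent boxes, and remove overlaps. Interpolation of sufficiently high fixed degree approximates the coefficients of both factors within $h^{M'}$, for any prescribed $M'$. The interpolants have polynomially bounded coefficients. Now apply the induction hypothesis, with exponents $M'$ and $\delta/4$, to the two approximate factors. Pulling back and intersecting the partitions gives $O(h^{-3\delta/4})$ cells of bounded format, on which the approximate roots are compositions of polynomials.

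Finally, the roots of monic polynomials of degree at most $N$ with bounded coefficients are H\"older continuous with exponent $1/N$, up to ordering \cite[\S1.3]{RS}. The error is therefore $O(h^{M'/N})$, and we take $M'$ large.
\end{proof}

\begin{proposition}[integration]\label{prop:int}
Let $f$ be an expression of format $r$ and length $n$ on $I^k$, and let $M,\delta>0$. The integral of $f$ with respect to any set of its variables can be approximated within $h^M$, in the $L^2$ norm of the remaining variables, by an expression of bounded format and length $O(nh^{-\delta})$. This takes $O(nh^{-\delta})$ operations. If no variable remains, the result is a number.
\end{proposition}
\begin{proof}
Since $M$ and $\delta$ are arbitrary and integration is bounded in $L^2$, it suffices to integrate one atom $P\one_S$ in one variable $y$. Denote the other variables by $x$.

\emph{Step 1.} Discard those polynomials $R_i$ defining $S$ that vanish identically. Scale the others so that their largest coefficient has modulus one. The Remez inequality \cite{BG} yields $|\{z\in I^k:|R_i(z)|\le t\}|\lesssim t^{1/r}$. Hence, replacing each $R_i$ by $R_i+ty^{r+1}$ changes $S$ by a set of measure $O(t^{1/r})$. Since $P$ is polynomially bounded, the resulting error is at most $h^M/2$ if $t$ is a sufficiently high power of $h$. We continue to call the modified cell $S$.

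\emph{Step 2.} The polynomial $W:=\prod_i(y^{r+1}+R_i/t)$ is monic in $y$, and $\one_S(x,\cdot)$ is constant on each subinterval of $I$ that contains no root of $W(x,\cdot)$. After rescaling $y$ by a power of $h$, the coefficients of $W(x,\cdot)$ lie in a fixed cube. Apply Lemma~\ref{lem:roots} and pull back its partition to the variables $x$. This gives $O(h^{-\delta})$ cells, with polynomials that approximate all roots within $h^{M'}$.

Take their real parts, project them onto $I$, add the endpoints of $I$, and sort. After splitting each cell into a bounded number of cases, we have polynomials $\zeta_0(x)\le\dots\le\zeta_l(x)$ on each cell, such that every root in $I$ is within $h^{M'}$ of one of them.

\emph{Step 3.} On $[\zeta_j,\zeta_{j+1}]$, the function $\one_S(x,\cdot)$ equals its value at the midpoint, except on a set of length at most $2h^{M'}$. Consequently,
\[
\int_IP\one_S\dd y=\sum_j\one_S\Big(x,\frac{\zeta_j(x)+\zeta_{j+1}(x)}2\Big)\int_{\zeta_j(x)}^{\zeta_{j+1}(x)}P(x,y)\dd y+O(h^{M'-r}).
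\]
On each cell, every summand is an atom of bounded format. Taking $M'$ large completes the proof.
\end{proof}

The next lemma turns the existence of an approximation into an algorithm.

\begin{lemma}[fitting]\label{lem:fit}
Let $v,b_1,\dots,b_n$ belong to a Hilbert space $\mathcal H$, and suppose that $\|v-\sum c_i^*b_i\|_{\mathcal H}\le h^M$ for some unknown $c^*\in\R^n$. Assume that $n$, $|c^*|$, and the norms of these elements are at most $h^{-r}$. There is $M'=M'(r,M)$ such that, from approximations within $h^{M'}$ of $(b_i,b_j)_{\mathcal H}$ and $(v,b_i)_{\mathcal H}$, one can compute in $O(n^3)$ operations a vector $c$ with
\[
\Big\|v-\sum c_ib_i\Big\|_{\mathcal H}\le2h^M,\qquad|c|\le2h^{-r}.
\]
\end{lemma}
\begin{proof}
The minimum of $\|v-\sum c_ib_i\|_{\mathcal H}^2+h^{2M+2r}|c|^2$ is at most $2h^{2M}$. Its minimizer thus satisfies both bounds with $\sqrt2$ in place of $2$. The normal equations have polynomially bounded entries, and the eigenvalues of their matrix are at least $h^{2M+2r}$. Perturbing the entries by $h^{M'}$ therefore changes the solution by at most $h^{M'-C(r,M)}$ when $M'$ is large. We solve the perturbed system by Gaussian elimination.
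\end{proof}

\section{Fractional linear PDEs}\label{sec:pde}
A \emph{spline} of format $r$ and \emph{size} $n$ is a function that vanishes outside $\Omega$ and is given on each $Q\in\T_h$ by an expression of format $r$ and length at most $n$. No continuity is required. In this section we apply $G$ to splines at almost linear cost.

\subsection{Analyticity of a regularized kernel}
Let $\phi(z):=\prod_j(1-|z_j|)_+$. For $\rho>0$, set $\phi_\rho:=\rho^{-d}\phi(\cdot/\rho)$ and $\phi_\rho^x:=\phi_\rho(\cdot-x)$, and define
\[
G_\rho(x,y):=(G\phi^y_\rho,\phi^x_\rho).
\]
This is the kernel of the operator $G_\rho f=\phi_\rho*G(\phi_\rho*f)$. From $\|v-\phi_\rho*v\|\lesssim\rho^s\|v\|_s$, the symmetry of $G$, and \eqref{eq:green}, we obtain
\begin{equation}\label{eq:Grho}
\|G-G_\rho\|_{L^2\to L^2}\lesssim\rho^s,\qquad0\le G_\rho(x,y)\lesssim|x-y|^{s-d}.
\end{equation}

Let $\ell_1,\dots,\ell_F$ be affine functions, with unit gradients $\mathbf n_i$, whose zero sets are the hyperplanes containing the facets of $\Omega$. Put $\rho_*:=8\sqrt d\,\rho$. We call $(x,y)\in D^2$ \emph{regular} if $|x-y|$ and all $|\ell_i(x)|$, $|\ell_i(y)|$ are at least $\rho_*$. A direction $(\xi,\eta)\in\R^{2d}$ is \emph{admissible} at $(x,y)$ if, for all $i$,
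\begin{equation}\label{eq:adm}
|\mathbf n_i\cdot\xi|\le|\ell_i(x)|,\qquad|\mathbf n_i\cdot\eta|\le|\ell_i(y)|,\qquad|\xi-\eta|\le|x-y|.
\end{equation}
A vector field $X$ on $\R^d$ is \emph{tangent} if $\mathbf n_i\cdot X=0$ on $\{\ell_i=0\}$ for all $i$.

\begin{lemma}[tangent fields]\label{lem:field}
Let $(\xi,\eta)$ be admissible at a regular point $(x,y)$. There is a tangent field $X$ such that $X=\xi$ on $\operatorname{supp}\phi^x_\rho$, $X=\eta$ on $\operatorname{supp}\phi^y_\rho$, and $\operatorname{Lip}X\le C(\Omega)$.
\end{lemma}
\begin{proof}
The Euclidean projection of a point onto a nonempty polyhedron $\{v:\mathsf Av\le b\}$ is Lipschitz in $b$, with a constant that depends only on the matrix $\mathsf A$ \cite{Yen}. Let $X_1(z)$ be the projection of $\xi$ onto
\[
V(z):=\{v:\ |\mathbf n_i\cdot v|\le|\ell_i(z)|\text{ for all }i\}.
\]
Then $X_1$ is tangent, $X_1(x)=\xi$, and $\operatorname{Lip}X_1\lesssim1$.

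The vector $\eta':=\eta-X_1(y)$ belongs to $2V(y)$, and
\[
|\eta'|\le|\eta-\xi|+|X_1(x)-X_1(y)|\lesssim|x-y|.
\]
Let $X_2(z)$ be its projection onto $2V(z)$. Since $0\in V(z)$, we have $|X_2|\le|\eta'|$. Thus
\[
X_3(z):=X_1(z)+\Big(1-\frac{|z-y|}{|x-y|}\Big)_+X_2(z)
\]
is tangent, satisfies $\operatorname{Lip}X_3\lesssim1$, and takes the values $\xi$ at $x$ and $\eta$ at $y$.

Let $\chi_x$ equal one on $B(x,\rho_*/8)$ and vanish outside $B(x,\rho_*/4)$, with $\operatorname{Lip}\chi_x\lesssim\rho^{-1}$. Define $\chi_y$ in the same way. Their supports are disjoint and meet none of the hyperplanes. The field $X:=X_3+\chi_x(\xi-X_3)+\chi_y(\eta-X_3)$ has the required properties.
\end{proof}

\begin{lemma}[analyticity]\label{lem:analytic}
There is $t_0>0$, independent of $\rho$, such that the following holds at every regular point $(x,y)$. For each admissible $(\xi,\eta)$, the function $t\mapsto G_\rho(x+t\xi,y+t\eta)$ extends holomorphically to $|t|<t_0$. The function $G_\rho$ itself extends holomorphically to the complex ball of radius $t_0\rho$ about $(x,y)$. Both extensions are $O(\rho^{-d})$.
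\end{lemma}
\begin{proof}
Let $X$ be as in Lemma~\ref{lem:field}, and put $\Psi_t(z):=z+tX(z)$. Tangency gives $|\mathbf n_i\cdot X(z)|\le\operatorname{Lip}X\,|\ell_i(z)|$. For real $t$ with $|t|\operatorname{Lip}X<1$, the map $\Psi_t$ is therefore a bi-Lipschitz homeomorphism of $\R^d$ that preserves the sign of each $\ell_i$. Since $\bar\Omega$ is the closure of a union of open sign regions, $\Psi_t(\Omega)=\Omega$.

Define $\mathcal A_t(v,w):=\mathcal A(v\circ\Psi_t^{-1},w\circ\Psi_t^{-1})$ on $\Hs$. For $s<1$, a change of variables shows that $\mathcal A_t$ is obtained by inserting in the double integral the factor
\[
\det\nabla\Psi_t(z)\,\det\nabla\Psi_t(z')\,\big(1+2t\,e\cdot b+t^2|b|^2\big)^{-d/2-s},
\]
where $e=(z-z')/|z-z'|$ and $b=(X(z)-X(z'))/|z-z'|$. For $s=1$, the form $\mathcal A_t$ has the coefficient matrix $\det\nabla\Psi_t\,(\nabla\Psi_t)^{-1}(\nabla\Psi_t)^{-\top}$. In both cases the coefficient is holomorphic in $t$ on a fixed disc, with values in $L^\infty$, and differs from its value at zero by $O(|t|)$. By a Neumann series, the solution operator $G^{(t)}$ of $\mathcal A_t$ is holomorphic and uniformly bounded on $L^2$ for $|t|<t_0$.

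On the supports of $\phi_\rho^x$ and $\phi_\rho^y$, the map $\Psi_t$ is a translation. Hence, for real $t$,
\[
G_\rho(x+t\xi,y+t\eta)=(G^{(t)}\phi_\rho^y,\phi_\rho^x).
\]
As $\|\phi_\rho\|^2\lesssim\rho^{-d}$, this proves the first assertion. For the second, apply the same argument to the maps $z\mapsto z+\chi_x(z)\xi+\chi_y(z)\eta$, with $(\xi,\eta)$ as the parameter, and decrease $t_0$ if necessary.
\end{proof}

\subsection{Approximation of the kernel}
We partition $D^2$ into blocks $Q\times Q'$. In a \emph{near block}, $Q,Q'\in\T_h$ have intersecting closures. In a \emph{far block}, $Q$ and $Q'$ are dyadic cubes of equal side, at least $h$, whose closures are disjoint while those of their parents intersect. There are $O(h^{-d})$ blocks, and each dyadic cube occurs in a bounded number of them.

\begin{lemma}[approximation spaces]\label{lem:exist}
Let $M,\delta>0$. Each of the following lists has $O(h^{-\delta})$ members of bounded format and can be written down in $O(h^{-\delta})$ operations. The linear combinations mentioned have polynomially bounded coefficients.
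\begin{itemize}
\item[(i)] A list of atoms on $D^2$, some linear combination of which is the kernel of an operator $\hat G$ with $\|G-\hat G\|_{L^2(D)\to L^2(D)}\le h^M$.
\item[(ii)] For $\rho=h^\kappa$, with any sufficiently large fixed integer $\kappa$, and for a given far block: a list of products $b(x)b'(y)$ of atoms, some linear combination of which is within $h^M$ of $G_\rho$ in $L^2(Q\times Q')$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\rho=h^\kappa$. For small $\delta'>0$, choose $\theta\simeq h^{\delta'}$ with $\theta\le t_0h^{\delta'}/2$. Call a set $S$ of regular points \emph{small} if $(z'-z)/\theta$ is admissible at $z$ for all $z,z'\in S$. By Lemma~\ref{lem:analytic}, the Taylor polynomial of degree $N$ of $G_\rho$ at a point of a small set has polynomially bounded coefficients. Its error on that set is $O(\rho^{-d}h^{\delta'N})$, which is below any prescribed power of $h$ for a suitable fixed $N$. Both lists will consist of monomials times indicator functions of small cells.

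(i) Consider the $2F+d$ affine functions $\ell_i(x)$, $\ell_i(y)$, and $x_j-y_j$. Remove the slabs on which one of them has modulus below $\rho_*$. Cut the rest of $D^2$ along their level sets at the values $\pm\rho_*(1+\theta)^l$, $l\ge0$. The resulting cells are small. Their number is $O((\theta^{-1}|\log h|)^{2F+d})$, which is $O(h^{-\delta})$ for small $\delta'$.

For each removed slab, either all sections in $x$ or all sections in $y$ have measure $O(\rho)$. Since $\int_E|x-y|^{s-d}\dd y\lesssim|E|^{s/d}$, Schur's test and \eqref{eq:Grho} bound the operator norm of the removed part of $G_\rho$ by $C\rho^{s/(2d)}$. Using the first bound in \eqref{eq:Grho} as well, we conclude by choosing $\kappa$, and then $N$, large.

(ii) Remove slabs and cut as before, but use only the functions $\ell_i(x)$ and $\ell_i(y)$. In addition, divide $Q$ and $Q'$ into subcubes of diameter at most $\theta/2$ times their side. The distance between $Q$ and $Q'$ is at least their side, so the resulting product cells are small. On the block, $G_\rho\lesssim h^{-d}$. The removed part thus has $L^2$ norm $O(h^{-d}\rho^{1/2})$, and we conclude as in (i).
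\end{proof}

\begin{lemma}[computation of the kernel]\label{lem:kernel}
Let $\rho=h^\kappa$ with a fixed integer $\kappa\ge1$, and let $M,\delta>0$. In $O(h^{-\delta})$ operations one can compute an expression $K$, of bounded format and length $O(h^{-\delta})$, such that $\|K-G_\rho\|_{L^2(D^2)}\le h^M$.
\end{lemma}
\begin{proof}
We use the preceding results with a small fraction of $\delta$.

\emph{Step 1.} For small $\nu>0$, let $\Omega_\nu:=\{x:x+[-2\nu,2\nu]^d\subset\Omega\}$. This is a cell of bounded format, by quantifier elimination. Define $\mathcal Mv:=\phi_\nu*(\one_{\Omega_\nu}v)\in\Hs$. We claim that
\begin{equation}\label{eq:M}
\|\mathcal Mv\|_s\lesssim\nu^{-s}\|v\|,\qquad\|Gf-\mathcal MGf\|_s\lesssim\nu^\vartheta\|f\|.
\end{equation}
The first bound follows from the Fourier transform. For the second, let $v=Gf$. Since $\Omega$ is Lipschitz, $\Omega\setminus\Omega_\nu$ is covered by a bounded number of sets on each of which $v=v-2v(\cdot+z)+v(\cdot+2z)$ for some outward vector with $|z|\lesssim\nu$. By \eqref{eq:reg}, $\|v\|_{L^2(\Omega\setminus\Omega_\nu)}\lesssim\nu^{s+\vartheta}\|f\|$. Now use
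\[
\|v-\mathcal Mv\|_s\lesssim\|v-\phi_\nu*v\|_{H^s(\R^d)}+\nu^{-s}\|v\|_{L^2(\Omega\setminus\Omega_\nu)}.
\]

\emph{Step 2.} Take the list in Lemma~\ref{lem:exist}(i) with an exponent $M'$, and let $B_i$ be the integral operators whose kernels are its atoms. In $\mathcal H:=L^2(D;\Hs)$, with the inner product induced by $\mathcal A$, define
\[
v(y):=G\phi^y_\rho,\qquad b_i(y):=\mathcal MB_i\phi^y_\rho.
\]
By \eqref{eq:M}, there are polynomially bounded coefficients $c_i^*$ such that
\[
\Big\|v-\sum c_i^*b_i\Big\|_{\mathcal H}\lesssim\rho^{-d/2}\big(\nu^\vartheta+\nu^{-s}h^{M'}\big).
\]
Choose $\nu$ to be a high power of $h$, and then $M'$ large. The right-hand side is then below any prescribed power of $h$.

\emph{Step 3.} We compute the inner products required by Lemma~\ref{lem:fit}. By the definition of $G$, we have $(v,b_i)_{\mathcal H}=\int_D(\phi_\rho^y,b_i(y))\dd y$. After inserting the definition of $b_i$, this is the integral of a known expression in a fixed number of variables. Proposition~\ref{prop:int} applies. The same is true of $(b_i,b_j)_{\mathcal H}$ when $s=1$, since $\nabla\phi_\nu$ is an expression.

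For $s<1$, write the double integral defining $\mathcal A$ in terms of the difference $z$ of its variables. The region $|z|>\operatorname{diam}\Omega$ contributes a fixed multiple of the $L^2$ inner product. The region $|z|<h^{M''}$ is negligible for large $M''$, because the functions $b_i(y)$ have polynomially bounded Lipschitz constants. In between, replace $|z|^{-d-2s}$ by its piecewise polynomial interpolant in $|z|^2$ on a geometric grid of ratio $1+\theta$, where $\theta\simeq h^{\delta'}$. A high fixed degree gives any prescribed polynomial accuracy, and the nodal values are computed by power series in $O(|\log h|^2)$ operations each. Proposition~\ref{prop:int} applies again.

\emph{Step 4.} Lemma~\ref{lem:fit} now yields coefficients $c_i$. Since $G_\rho(\cdot,y)=\phi_\rho*v(y)$, the kernel $\sum c_i(\phi_\rho*b_i(y))(x)$ is within $h^M/2$ of $G_\rho$ in $L^2(D^2)$, provided the accuracy in Step 2 is high enough. One more application of Proposition~\ref{prop:int} gives $K$.
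\end{proof}

\begin{theorem}[fast solution operator]\label{thm:fast}
Let $f$ be a spline of format $r$ and size $n$, and let $M,\delta>0$. In $O(nh^{-d-\delta})$ operations one can compute a spline $v$, of bounded format and size $O(nh^{-\delta})$, such that $\|Gf-v\|\le h^M$.
\end{theorem}
\begin{proof}
We again use a small fraction of $\delta$ in the preceding results. Fix a large $\kappa$ and compute $K$ by Lemma~\ref{lem:kernel}. On each far block, replace $K$ by a linear combination of the products in Lemma~\ref{lem:exist}(ii). Its coefficients are found by Lemma~\ref{lem:fit} in $L^2(Q\times Q')$, with inner products from Proposition~\ref{prop:int}. The number of blocks and $\|f\|$ are polynomially bounded. By \eqref{eq:Grho}, we can therefore choose the exponents so that the resulting operator $\tilde G$ satisfies $\|Gf-\tilde Gf\|\le h^M/2$. This setup takes $O(h^{-d-\delta})$ operations.

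A near block contributes $\one_Q(x)\int_{Q'}K(x,y)f(y)\dd y$ to $\tilde Gf$. Proposition~\ref{prop:int} approximates it by $O(nh^{-\delta})$ atoms, at proportional cost.

A far block contributes a combination of the atoms $b(x)$, whose coefficients involve the moments $\int_{Q'}b'f$. We compute these moments separately on each cube of $\T_h$ in $Q'$ and add them. We then restrict the combination to each cube of $\T_h$ in $Q$. Each dyadic level costs $O(nh^{-d-\delta/2})$ operations and adds $O(h^{-\delta/2})$ atoms per cube of $\T_h$. There are $O(|\log h|)$ levels.

The number of integrals and their multipliers are polynomially bounded, so their total error can be made at most $h^M/2$. Finally, we multiply the sum by $\one_\Omega$.
\end{proof}

\section{The optimal control problem}\label{sec:ocp}

\subsection{First order optimality conditions}
We recall some standard facts; see \cite[\S\S3--4]{BFOQ} and \cite{CHW}. Each $q\in\Qad$ has a unique state $u(q)$ and adjoint state $p(q)$, which satisfy
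\[
u=G(q-a(\cdot,u)),\qquad p=G\big(\partial_uL(\cdot,u)-\partial_ua(\cdot,u)p\big).
\]
By the maximum principle, $|u(q)|,|p(q)|\le\mathfrak m$, where $\mathfrak m$ depends only on the fixed data. Subtracting the equations shows that both maps are Lipschitz in $L^2(\Omega)$. Write the reduced cost as $\mathfrak j=\mathfrak f+\mathcal R$, where $\mathcal R(q):=\frac\lambda2\|q\|^2+\mu\|q\|_{L^1(\Omega)}$. Since $\mathfrak f'(q)=p(q)$,
\begin{equation}\label{eq:taylor}
|\mathfrak f(q')-\mathfrak f(q)-(p(q),q'-q)|\lesssim\|q'-q\|^2\qquad\forall q,q'\in\Qad.
\end{equation}

The minimizer of $tv+\frac\lambda2v^2+\mu|v|$ over $v\in[\alpha,\beta]$ is
\[
\Phi(t):=\Pi_{[\alpha,\beta]}\big(-\lambda^{-1}(t-\Pi_{[-\mu,\mu]}t)\big).
\]
This function is continuous and piecewise affine, with slopes $0$ and $-1/\lambda$. For $\pi,\pi'\in L^2(\Omega)$, $q=\Phi(\pi)$, and $q'=\Phi(\pi')$, we therefore have
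\begin{equation}\label{eq:sub}
\mathcal R(q)-\mathcal R(q')\le-(\pi,q-q'),\qquad(\pi-\pi',q-q')\le-\lambda\|q-q'\|^2.
\end{equation}
Local solutions are understood in the sense of $L^2(\Omega)$. Every local solution $\bar q$ satisfies $\bar q=\Phi(\bar p)$, where $\bar u:=u(\bar q)$ and $\bar p:=p(\bar q)$.

\begin{remark}[switching sets]\label{rem:wild}
Let $a=L_0=0$ and $g=-(-\Delta)^sv$ with any $v\in C_0^\infty(\Omega)$. Then $\bar p=v$ and $\bar q=\Phi(v)$. For $\mu>0$, every compact subset of $\Omega$ thus occurs as the set $\{|\bar p|=\mu\}$ for some smooth data.
\end{remark}

\subsection{Second order optimality conditions}
Let $j$ be the $L^1(\Omega)$ norm. The critical cone $C_{\bar q}$ consists of all $w\in L^2(\Omega)$ such that $w\ge0$ where $\bar q=\alpha$, $w\le0$ where $\bar q=\beta$, and $(\bar p+\lambda\bar q,w)+\mu j'(\bar q;w)=0$. Let $\varphi_w$ solve $\varphi_w=G(w-\partial_ua(\cdot,\bar u)\varphi_w)$. The second order sufficient condition of \cite{CHW,BFOQ} reads
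\begin{equation}\label{eq:ssc}
\lambda\|w\|^2+\int_\Omega\big(\partial_u^2L(x,\bar u)-\bar p\,\partial_u^2a(x,\bar u)\big)\varphi_w^2\dd x>0\qquad\forall w\in C_{\bar q}\setminus\{0\}.
\end{equation}
It holds automatically in the convex case, in which the solution is unique.

\begin{lemma}[residual bound]\label{lem:residual}
Let $\bar q$ be a local solution that satisfies \eqref{eq:ssc}. There are $\varepsilon_0,C>0$ such that
\[
\|q-\bar q\|\le C\|\pi-p(q)\|\qquad\text{whenever }q=\Phi(\pi)\text{ and }\|q-\bar q\|\le\varepsilon_0.
\]
In the convex case, we may take $C=1/\lambda$ and $\varepsilon_0=\infty$.
\end{lemma}
\begin{proof}
In the convex case, $(p(q)-\bar p,q-\bar q)\ge0$, and the claim follows from the second inequality in \eqref{eq:sub}.

In general, suppose that the claim fails. Then there are $q_n=\Phi(\pi_n)$ such that $0<t_n:=\|q_n-\bar q\|\to0$ and $\|\pi_n-p(q_n)\|=o(t_n)$. Along a subsequence, $w_n:=(q_n-\bar q)/t_n\rightharpoonup w$ in $L^2(\Omega)$. By \eqref{eq:reg}, the states and adjoint states converge uniformly. Their difference quotients solve linear equations with uniformly convergent coefficients. Compactness of $\Hs\hookrightarrow L^2(\Omega)$ then shows that $(u(q_n)-\bar u)/t_n\to\varphi_w$ and $(p(q_n)-\bar p)/t_n\to\psi$ in $L^2(\Omega)$, where
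\[
\psi=G\big([\partial_u^2L(\cdot,\bar u)-\bar p\,\partial_u^2a(\cdot,\bar u)]\varphi_w-\partial_ua(\cdot,\bar u)\psi\big).
\]
The left-hand side of \eqref{eq:ssc} equals $(\lambda w+\psi,w)$.

We also have $(\pi_n-\bar p)/t_n\to\psi$. Since $\Phi$ is Lipschitz and directionally differentiable, dominated convergence gives $w_n\to\Phi'(\bar p;\psi)$ strongly in $L^2(\Omega)$. Hence $w=\Phi'(\bar p;\psi)$ and $\|w\|=1$.

Consider a point at which $w\ne0$. There, $\lambda w+\psi=0$, and $\bar q+tw=\Phi(\bar p+t\psi)$ lies in $(\alpha,0)\cup(0,\beta)$ for small $t>0$. The optimality condition defining $\Phi$ gives $\bar p+\lambda\bar q+\mu\operatorname{sgn}(\bar q+tw)=0$. Multiplying by $w$, we see that the integrand of $(\bar p+\lambda\bar q,w)+\mu j'(\bar q;w)$ vanishes. Thus $w\in C_{\bar q}$ and $(\lambda w+\psi,w)=0$, which contradicts \eqref{eq:ssc}.
\end{proof}

\subsection{A fixed point iteration}
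We need an iteration in which every nonlinear operation is followed by $G$. Proximal gradient steps on the control do not have this form, so we iterate on the argument of $\Phi$.

For $U=(u,p,\pi)\in L^2(\Omega)^3$, write $\hat u:=\Pi_{[-\mathfrak m,\mathfrak m]}u$ and $\hat p:=\Pi_{[-\mathfrak m,\mathfrak m]}p$. Define $\mathcal F:=(F_1,F_2,F_2)$ by
\[
F_1(U):=\Phi(\pi)-a(\cdot,\hat u),\qquad F_2(U):=\partial_uL_0(\cdot,\hat u)-g-\partial_ua(\cdot,\hat u)\hat p.
\]
The map $\mathcal F$ is bounded and pointwise Lipschitz. With $\Theta:=\operatorname{diag}(\sigma,\sigma,\tau)$, set
\begin{equation}\label{eq:T}
T(U):=(1-\Theta)U+\Theta\,G\mathcal F(U).
\end{equation}
This map is globally Lipschitz, and $\bar U:=(\bar u,\bar p,\bar p)$ is a fixed point.

\begin{theorem}[linear convergence]\label{thm:linear}
There are $\sigma,\tau\in(0,1)$, depending only on the fixed data, with the following property. If $\bar q$ is a local solution that satisfies \eqref{eq:ssc}, then there are $C,\varepsilon_1>0$ and $\gamma\in(0,1)$ such that
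\[
\|T^n(U)-\bar U\|\le C\gamma^n\|U-\bar U\|\qquad\text{for all }n\ge0,\text{ if }\|U-\bar U\|\le\varepsilon_1.
\]
In the convex case, $\varepsilon_1=\infty$, and $C$ and $\gamma$ depend only on the fixed data.
\end{theorem}
\begin{proof}
Write $U_n=T^n(U)=(u_n,p_n,\pi_n)$, and set
\[
q_n:=\Phi(\pi_n),\qquad e_n:=\pi_n-p(q_n),\qquad\Delta_n:=\|q_{n+1}-q_n\|.
\]

\emph{Step 1.} Let $\Lambda$ bound $\partial_ua$ on $\bar\Omega\times[-\mathfrak m,\mathfrak m]$, and let $b$ be measurable with $0\le b\le\Lambda$. On $\Hs$, the operator $v\mapsto G(bv)$ is symmetric, nonnegative, and uniformly bounded. We can thus fix $\sigma$ such that $v\mapsto(1-\sigma)v-\sigma G(bv)$ has norm at most $1-\sigma$ there, for every such $b$. Choose $C_0>0$ with $\|G(bv)\|_s\le\frac12C_0\|v\|$, and define
\[
\|v\|_*:=\inf\{C_0\|v_0\|+\|v_1\|_s:\ v=v_0+v_1,\ v_1\in\Hs\}.
\]
This is an equivalent norm on $L^2(\Omega)$. Assigning the term $\sigma G(bv_0)$ to the second summand, we obtain
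\[
\|(1-\sigma)v-\sigma G(bv)\|_*\le(1-\sigma/2)\|v\|_*.
\]

The difference quotients of $-F_1$ in $u$ and of $-F_2$ in $p$ lie in $[0,\Lambda]$. Hence $x_n:=\|u_n-u(q_n)\|_*$ and $y_n:=\|p_n-p(q_n)\|_*$ satisfy
\[
x_{n+1}\le(1-\sigma/2)x_n+C\Delta_n,\qquad y_{n+1}\le(1-\sigma/2)y_n+Cx_n+C\Delta_n.
\]
For $\omega_n:=y_n+4Cx_n/\sigma$, this gives $\omega_{n+1}\le(1-\sigma/4)\omega_n+C'\Delta_n$. Therefore,
\begin{equation}\label{eq:omega}
\omega_{n+1}^2\le(1-\sigma/4)\omega_n^2+C\Delta_n^2,
\end{equation}
with $C$ independent of $\tau$.

\emph{Step 2.} Put $\xi_n:=GF_2(U_n)-p(q_n)$, so that $\|\xi_n\|\lesssim\omega_n$. The last component of \eqref{eq:T} can be written as
\[
p(q_n)-\pi_{n+1}=(\tau^{-1}-1)(\pi_{n+1}-\pi_n)-\xi_n.
\]
By \eqref{eq:taylor}, \eqref{eq:sub}, and Young's inequality,
\[
\mathfrak j(q_{n+1})-\mathfrak j(q_n)\le(p(q_n)-\pi_{n+1},q_{n+1}-q_n)+C\Delta_n^2\le\frac\sigma8\omega_n^2-\Big(\frac\lambda\tau-C\Big)\Delta_n^2.
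\]
Add \eqref{eq:omega} and fix $\tau$ so small that the coefficient of $\Delta_n^2$ in the sum is at most $-1$. Next, the identity $e_{n+1}=(1-\tau)e_n+\tau\xi_n+p(q_n)-p(q_{n+1})$ implies
\[
\|e_{n+1}\|^2\le(1-\tau)\|e_n\|^2+C_\tau(\omega_n^2+\Delta_n^2).
\]
For small $c_0>0$, the quantity $E_n:=\mathfrak j(q_n)-\mathfrak j(\bar q)+\omega_n^2+c_0\|e_n\|^2$ thus satisfies
\begin{equation}\label{eq:descent}
E_{n+1}\le E_n-c_1(\omega_n^2+\|e_n\|^2),\qquad c_1>0.
\end{equation}

\emph{Step 3.} Suppose that $U_n$ lies in a sufficiently small ball about $\bar U$. Local optimality, \eqref{eq:taylor}, \eqref{eq:sub}, and Lemma~\ref{lem:residual} give
\[
0\le\mathfrak j(q_n)-\mathfrak j(\bar q)\le-(e_n,q_n-\bar q)+C\|q_n-\bar q\|^2\lesssim\|e_n\|^2.
\]
Using Lemma~\ref{lem:residual} again, and the Lipschitz continuity of $\Phi$, $u(\cdot)$, and $p(\cdot)$, we obtain
\[
E_n\simeq\omega_n^2+\|e_n\|^2\simeq\|U_n-\bar U\|^2.
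\]
By \eqref{eq:descent}, $E_{n+1}\le\gamma^2E_n$ for some $\gamma<1$. The asserted bound therefore holds as long as the iterates remain in the ball. Since $T$ is Lipschitz, induction shows that they do so if $\varepsilon_1$ is small. In the convex case, no restriction to a ball is needed and all constants are uniform.
\end{proof}

\section{A fully discrete scheme for the optimal control problem}\label{sec:scheme}
For each $Q\in\T_h$ that meets $\Omega$, choose a cube in $\Omega$ of side $\simeq h$ at distance $O(h)$ from $Q$. As $\Omega$ is Lipschitz, one is found among boundedly many dyadic candidates. Interpolate $g$ on that cube with degree $m-1$ in each variable, and use this polynomial on $Q\cap\Omega$. From $O(h^{-d})$ values of $g$ we obtain a spline $g_h$ of size one with
\begin{equation}\label{eq:gh}
\|g-g_h\|_{L^\infty(\Omega)}\lesssim Bh^m.
\end{equation}
Let $\mathcal F_h$ denote $\mathcal F$ with $g_h$ in place of $g$.

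\begin{lemma}[one evaluation]\label{lem:eval}
There is $c\ge1$, depending only on $d$, with the following property. Let $U$ be a triple of splines of format $r$ and size $n$, and let $M,\delta>0$. In $O(h^{-d}(nh^{-\delta})^c)$ operations one can compute triples $\mathcal K(U)$ and $\mathcal K_0(U)$ such that
\[
\|\mathcal K(U)-G\mathcal F_h(U)\|+\|\mathcal K_0(U)-\mathcal P_hG\mathcal F_h(U)\|\le h^M.
\]
The first consists of splines of bounded format and size $O((nh^{-\delta})^c)$. The second is constant on each $Q\cap\Omega$, $Q\in\T_h$, and its values are polynomially bounded independently of $r$.
\end{lemma}
\begin{proof}
By \ref{A1}, piecewise polynomial interpolation of high fixed degree on $O(h^{-\delta})$ boxes approximates $a$, $\partial_ua$, and $\partial_uL_0$ on $D\times[-\mathfrak m,\mathfrak m]$ within any prescribed power of $h$. The functions $\Phi$ and $\Pi_{[-\mathfrak m,\mathfrak m]}$ are piecewise affine already.

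On each $Q\in\T_h$, Lemma~\ref{lem:cad} gives a partition into $O(n^{c(d)})$ cells on which the components of $U$ are polynomials. Substitute these into the interpolants, $\Phi$, and $\Pi_{[-\mathfrak m,\mathfrak m]}$. Each cell splits into $O(h^{-\delta})$ cells of bounded format, and the resulting spline approximates $\mathcal F_h(U)$ uniformly. Theorem~\ref{thm:fast} yields $\mathcal K(U)$, and Proposition~\ref{prop:int} yields its means over the cubes. These means are $O(h^{-d/2})$, because $\mathcal F_h$ is bounded.
\end{proof}

An \emph{initial guess} $Y^0$ is a triple of piecewise linear functions on a simplicial mesh of $\Omega$ that does not depend on $h$. For small $h$, it is a spline of bounded size whose format depends only on $\Omega$. Put $j_*:=\lceil m/s\rceil$ and choose an integer $N_h\simeq|\log h|^2$. We use Lemma~\ref{lem:eval} with $M=m$ and with an exponent $\delta'$ to be fixed below.

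\medskip\noindent\textbf{Scheme.} For $j=0,\dots,j_*-1$, perform the following stage.
\begin{enumerate}
\item Compute $Z:=\mathcal K(Y^j)-\mathcal K_0(Y^j)$, and set $U_0:=Y^j$.
\item For $n=0,\dots,N_h-1$, set
\begin{equation}\label{eq:inner}
U_{n+1}:=(1-\Theta)U_n+\Theta\big(Z+\mathcal K_0(U_n)\big).
\end{equation}
\item Set $Y^{j+1}:=U_{N_h}$.
\end{enumerate}
Return $(u_h,p_h,\pi_h):=Y^{j_*}$ and $q_h:=\Phi(\pi_h)\in\Qad$.
\medskip

The inner iterates are stored in the form
\begin{equation}\label{eq:storage}
U_n=(1-\Theta)^nY^j+\big(1-(1-\Theta)^n\big)Z+W_n,
\end{equation}
where $W_0=0$ and $W_{n+1}=(1-\Theta)W_n+\Theta\mathcal K_0(U_n)$ is piecewise constant on $\T_h$. New cells therefore enter the iterates only once per stage.

\subsection{Error estimates and cost}
We can now prove the main result.

\begin{theorem}[error and cost bounds]\label{thm:main}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz polytope, let $s\in(0,1]$, and assume \ref{A1}--\ref{A2}. For every $\delta>0$, the parameters of the scheme can be chosen, depending only on $\delta$ and the fixed data, so that the following holds.
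\begin{itemize}
\item[(i)] Let $\bar q$ be a local solution of \eqref{eq:cost}--\eqref{eq:box} that satisfies \eqref{eq:ssc}. There is $\varepsilon_1>0$ such that, for every initial guess with $\|Y^0-\bar U\|\le\varepsilon_1$, there are $C,h_0>0$ with
\[
\|\bar q-q_h\|+\|\bar u-u_h\|+\|\bar p-p_h\|\le Ch^m\qquad\forall h\le h_0.
\]
The scheme uses at most $Ch^{-d}$ values of $g$ and at most $Ch^{-d-\delta}$ operations. Its outputs are splines of bounded format and size at most $Ch^{-\delta}$.
\item[(ii)] In the convex case, the same conclusions hold with $Y^0=0$, and $C$ and $h_0$ depend only on $\delta$ and the fixed data.
\end{itemize}
\end{theorem}
\begin{proof}
We first study one stage. Write $d_n:=\|U_n-\bar U\|$, and assume that $d_0\le\varepsilon_1$, with $\varepsilon_1$ from Theorem~\ref{thm:linear}.

\emph{Step 1.} By \eqref{eq:T}, \eqref{eq:inner}, \eqref{eq:gh}, and Lemma~\ref{lem:eval},
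\[
U_{n+1}-T(U_n)=\Theta(1-\mathcal P_h)G\big(\mathcal F(U_0)-\mathcal F(U_n)\big)+O(h^m)\quad\text{in }L^2(\Omega)^3.
\]
The estimate \eqref{eq:poincare} and the Lipschitz continuity of $\mathcal F$ give
\begin{equation}\label{eq:defect}
\|U_{n+1}-T(U_n)\|\lesssim h^sd_n+\eta,\qquad\eta:=h^sd_0+h^m.
\end{equation}

\emph{Step 2.} Fix $n_0$ such that $C\gamma^{n_0}\le1/4$ in Theorem~\ref{thm:linear}. Since $T$ is globally Lipschitz, \eqref{eq:defect} implies
\[
\max_{0\le i\le n_0}d_{n+i}\lesssim d_n+\eta,\qquad\|U_{n+n_0}-T^{n_0}(U_n)\|\lesssim h^sd_n+\eta.
\]
If $d_n\le\varepsilon_1$ and $h$ is small, it follows that $d_{n+n_0}\le d_n/2+C\eta\le\varepsilon_1$. Induction over the multiples of $n_0$ yields $d_n\lesssim2^{-n/n_0}d_0+\eta$ for all $n$. For small $h$, we have $2^{-N_h/n_0}\le h^s$. Hence
\[
\|Y^{j+1}-\bar U\|\le C\big(h^s\|Y^j-\bar U\|+h^m\big)\le\varepsilon_1.
\]
After $j_*$ stages the error is $O(h^{sj_*}+h^m)=O(h^m)$. The bound for the control follows from $\|\bar q-q_h\|\le\lambda^{-1}\|\bar p-\pi_h\|$. In the convex case, $\varepsilon_1=\infty$, the norm $\|\bar U\|$ is bounded by the fixed data, and all constants are uniform.

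\emph{Step 3.} Let $l_j$ be the size of $Y^j$, so that $l_0\lesssim1$. By Lemma~\ref{lem:eval} and \eqref{eq:storage}, all iterates in stage $j$ have size $O((l_jh^{-\delta'})^c)$. Their format is independent of $n$ and $h$, because each component of $W_n$ is a convex combination of zero and the corresponding components of the $\mathcal K_0(U_i)$. By induction,
\[
l_j\lesssim h^{-\delta'(2c)^j},\qquad0\le j\le j_*.
\]
Only $j_*$ stages occur, so all formats are bounded. The scheme invokes Lemma~\ref{lem:eval} $O(|\log h|^2)$ times. Including the final composition with $\Phi$, its cost is
\[
O\big(|\log h|^2\,h^{-d-\delta'(2c)^{j_*+1}}\big).
\]
Neither $c$ nor $j_*$ depends on $\delta'$. The choice $\delta':=\frac12\delta(2c)^{-j_*-1}$ completes the proof.
\end{proof}

Taking $h\simeq\varepsilon^{1/m}$, we obtain accuracy $\varepsilon$ in $O(\varepsilon^{-d/m-\delta})$ operations.

\begin{corollary}[point values]\label{cor:point}
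In either case of Theorem~\ref{thm:main}, one can compute a spline in $O(h^{-d-\delta})$ operations from which, for any $x\in\Omega$, the values $\bar q(x)$, $\bar u(x)$, and $\bar p(x)$ are obtained within $Ch^m$ in $O(h^{-\delta})$ operations. The constants do not depend on $x$.
\end{corollary}
\begin{proof}
Set $V_0:=Y^{j_*}$ and $V_{i+1}:=G\mathcal F_h(V_i)$ for $i<i_*:=\lceil d/s\rceil$. By \eqref{eq:green} and Young's convolution inequality, $G$ maps $L^t(\Omega)$ into $L^{t'}(\Omega)$ if $0\le1/t-1/t'<s/d$. Moreover, $|\mathcal F_h(V_i)-\mathcal F(\bar U)|\lesssim|V_i-\bar U|+h^m$ pointwise. Lowering $1/t$ by $1/(2i_*)$ at each step gives $\|V_{i_*}-\bar U\|_{L^\infty(\Omega)}\lesssim h^m$.

Let $\rho=h^\kappa$ with $\kappa\vartheta\ge m$. By $i_*$ applications of Lemma~\ref{lem:eval}, we compute a spline $V$ with $\|V-V_{i_*}\|\lesssim\rho^{d/2}h^m$. The size and cost bounds persist if $\delta'$ is decreased. By \eqref{eq:reg},
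\[
|(V,\phi_\rho^x)-\bar U(x)|\lesssim\rho^{-d/2}\|V-V_{i_*}\|+h^m+\rho^\vartheta\lesssim h^m.
\]
The support of $\phi_\rho^x$ meets boundedly many cubes of $\T_h$. We evaluate $(V,\phi_\rho^x)$ by Proposition~\ref{prop:int} and apply $\Phi$ to its last component.
\end{proof}

\subsection{A lower bound}
The last result adapts the classical argument with functions that vanish at all sample points \cite{Wer}.

\begin{theorem}[optimality of the exponent]\label{thm:lower}
Let $a=0$ and $L_0=u^2/2$, and let $B$ be sufficiently large. There is $c>0$ such that every deterministic algorithm that uses at most $n\ge1$ point values of $g$, possibly chosen adaptively, has an $L^2(\Omega)$ control error of at least $cn^{-m/d}$ for some $g$ that satisfies \ref{A2}.
\end{theorem}
\begin{proof}
Choose a constant target $g_0>0$ with $g_0\|G\one_\Omega\|_{L^\infty(\Omega)}>\mu$, and let $B\ge g_0+1$. Denote the optimal control and adjoint state by $q_0$ and $p_0$. If $q_0$ were zero, then $p_0=-g_0G\one_\Omega$ and $\Phi(p_0)\ne0$, a contradiction. Hence $\max|p_0|>\mu$.

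The function $p_0$ is continuous and vanishes outside $\Omega$. There is thus a closed ball $S\subset\Omega$ on which $\mu<|p_0|<\mu+\lambda\min\{-\alpha,\beta\}$. Near these values the slope of $\Phi$ is $-1/\lambda$. Since $\Phi$ is monotone,
\begin{equation}\label{eq:inverse}
|t-p_0(x)|\lesssim|\Phi(t)-q_0(x)|\qquad\forall x\in S,\ |t|\le\mathfrak m.
\end{equation}

The function $G\one_S$ is continuous, nonnegative, and not identically zero. It is therefore bounded below by a positive constant on some cube in $\Omega$. Divide that cube into at least $2n$, and at most $Cn$, congruent subcubes. Run the algorithm on $g_0$. At least half of the subcubes have no sample point in their interior. Place a nonnegative smooth bump of height $\simeq n^{-m/d}$ in each of them, normalized so that their sum $\psi$ satisfies $\|\psi\|_{C^m(\R^d)}\le1$. Then
\[
\|G\psi\|_{L^2(S)}\gtrsim(\psi,G\one_S)\gtrsim n^{-m/d}.
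\]

Let $q_1$ and $p_1$ correspond to the target $g_0+\psi$. We have $p_1-p_0=G^2(q_1-q_0)-G\psi$, so \eqref{eq:inverse} implies $\|G\psi\|_{L^2(S)}\lesssim\|q_1-q_0\|$. The algorithm returns the same answer for both targets. For one of them, its error is at least $\|q_1-q_0\|/2\gtrsim n^{-m/d}$.
\end{proof}

For the linear--quadratic problem and large $B$, Theorems~\ref{thm:main} and \ref{thm:lower} show that the smallest worst case number of operations needed for accuracy $\varepsilon$ is $\varepsilon^{-d/m+o(1)}$, for every $s\in(0,1]$.

\begin{remark}[limitations]
The polynomial degrees and the constants grow very rapidly with $m/s$ and $1/\delta$, and the constants also depend on $\lambda$. We have not implemented the scheme or analyzed rounding errors. We do not know whether the factor $h^{-\delta}$ can be replaced by a power of $|\log h|$.
\end{remark}

\end{document}
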